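# What one additional sample can certify: a sharp accuracy limit for a non-monotone trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASNTR is a subsampled non-monotone trust-region method that tests each trial step on an additional data point and enlarges its batch when the test fails. Its convergence theory concerns a fixed number $N$ of data points. We determine what the test guarantees when $N$ is large or infinite, for nonnegative losses with $L$-Lipschitz gradients and no further assumption on the noise. Suppose that the radius is at most $\delta_{\max}$ and that each failure multiplies the batch size by $\beta$. If the test alone controls the batch size, the worst-case attainable gradient norm is exactly $L\delta_{\max}/\log_2\beta$. Every larger tolerance is met in $O(\log N)$ iterations with probability tending to one. Every smaller tolerance can require $\Omega(N)$ iterations, and on an infinite population the objective can diverge. The limit disappears when small batch gradients also trigger an increase. A tolerance $\varepsilon$ is then met in $O(\log N+\varepsilon^{-2})$ iterations, in probability, for large $N$. On an infinite population the gradient tends to zero almost surely, unless the method stops accepting steps.

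## 1 Introduction

Many learning problems take the form

$$
\min_{w\in\mathbb R^n} f(w)\triangleq\int F(w,\xi)\,d\mu(\xi), \tag{1}
$$

where $F(w,\xi)$ is the loss at the data point $\xi$. If $\mu$ is uniform on $N$ points, (1) is a finite sum. If $\mu$ is an arbitrary distribution from which we can only sample, we speak of an infinite population and write $N=\infty$.

The method ASNTR of Krejić, Krklec Jerinkić, Martínez and Yousefi [1] computes a trust-region step from a mini-batch. It then checks for sufficient decrease on an independent *additional sample*, which may be a single point. We call a failed check an *alarm*. An alarm rejects the step and enlarges the batch. A second rule, the *gradient test*, enlarges the batch when its gradient is small.

One point is enough in [1] because any data point that keeps failing the check has probability $1/N$, so it is eventually drawn. This argument deteriorates as $N$ grows and says nothing when $N=\infty$. We therefore ask: **what does one additional sample certify when the data are too many for each point to be drawn?**

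The answer has three parts. First, the number $V_k$ of alarms in the first $k$ iterations controls the true gradient. On an infinite population, however the batches are chosen,

$$
\liminf_{k\to\infty}\|\nabla f(w_k)\|\le L\delta_{\max}\,\liminf_{k\to\infty}\frac{V_k}{\log_2k}\qquad\text{almost surely}, \tag{2}
$$

and the constant is optimal (Theorems 1 and 4).

Second, suppose that batches are drawn from $\mu$, that each alarm multiplies their size by $\beta$, and that the gradient test is off. Then

$$
\varepsilon_*\triangleq\frac{L\delta_{\max}}{\log_2\beta} \tag{3}
$$

is a sharp limit on the accuracy. As the tolerance falls below $\varepsilon_*$, the worst-case number of iterations jumps from logarithmic to at least linear in $N$ (Theorems 2 and 4). No fixed growth factor removes this limit, whereas growth factors tending to infinity do. For the values $\beta=1.01$ and $\delta_{\max}=10$ used in [1], $\varepsilon_*$ is about $697L$.

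Third, when the gradient test is on, every $\beta>1$ suffices. The method then has the deterministic order of complexity $\varepsilon^{-2}$, up to an additive $\log N$ (Theorem 3).

**Literature review.** The additional sampling rule of [1] comes from the line-search method of [2]. It has since been extended to linear constraints [3], several objectives [4] and box constraints [5]. The analyses in [1, 3, 4, 5] all use a positive lower bound on the probability of each data point. The closest complexity result that we know of is [5, Theorem 3.5 and Remark 1], for a projected line-search method. With equal weights, one additional point and geometric growth, it bounds the expected number of iterations by $O(N\log N+\varepsilon^{-2})$. It assumes that some data point fails the check at every iteration, and that the expected objective is bounded when the full sample is reached. We need neither assumption. On the other hand, our bounds hold in probability and use randomly drawn batches.

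Trust-region methods for expectations usually tie the sample size to the radius [6, 7]. Geometric growth at every iteration is analyzed in [8], and a recent line-search analysis without bounded gradients is given in [9]. In ASNTR, by contrast, the batch grows only when one of the two tests calls for it.

We borrow several ideas. Bounding the gradient noise by the loss is familiar from [10], and the resulting supermartingale is of the type in [11]. The radius estimates are classical [13]. Hazan, Levy and Shalev-Shwartz [12] observed that normalized steps can go uphill when a batch of fixed size misses rare data. Our example sustains this effect against a batch that grows without bound.

**Notation.** The norm is Euclidean, $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$, and "a.s." means almost surely. We set $\ell\triangleq L\delta_{\max}$ and $\Lambda_k\triangleq\ln(k+3)$. Integrals with respect to $\mu$ are taken with the iterates held fixed, while $\mathbb P$ and $\mathbb E$ refer to the randomness of the algorithm.

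**Outline of the paper.** Section 2 states the algorithm. Section 3 proves (2) and the upper bounds. Section 4 gives the matching example, and Section 5 concludes.

## 2 The algorithm

The batch sizes are taken from a strictly increasing sequence of positive integers $b_0,b_1,\dots$. The remaining parameters satisfy

$$
0<\delta_0\le\delta_{\max},\quad 0<\nu<\tfrac14,\quad 0<\eta<\eta_1<\eta_2\le\tfrac34,\quad 0<\tau_1\le\tfrac12<\tau_2<1<\tau_3 .
$$

The threshold of the gradient test, denoted by $\epsilon$ in [1], is written $\theta\in[0,\frac12)$. As in the experiments of [1], we use one additional point and the sequences

$$
t_k=C_1(k+1)^{-\alpha},\qquad \tilde t_k=C_2(k+1)^{-\alpha},\qquad C_1,C_2>0,\quad \alpha>1 .
$$

The average loss over a batch $\mathcal N_k$ is denoted by $f_{\mathcal N_k}$.

**Algorithm 1 (ASNTR).** Set $G_0=0$ and call iteration $0$ *fresh*. For $k=0,1,\dots$:

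1. Set $N_k=b_{G_k}\wedge N$. If $N_k=N$, set $f_{\mathcal N_k}=f$. Otherwise, draw $\mathcal N_k$ as $N_k$ independent points from $\mu$ if the iteration is fresh, and keep the previous batch if it is not.
2. Set $g_k=\nabla f_{\mathcal N_k}(w_k)$ and choose a symmetric $B_k$ with $\|B_k\|\le L$. Let $p_k$ minimize $Q_k(p)=g_k^Tp+\frac12p^TB_kp$ subject to $\|p\|\le\delta_k$.
3. Compute
$$\rho_k=\frac{f_{\mathcal N_k}(w_k)-f_{\mathcal N_k}(w_k+p_k)+t_k\delta_k}{-Q_k(p_k)}.$$
4. If $N_k<N$, draw an independent $\xi\sim\mu$. An *alarm* occurs if $\xi$ belongs to
$$\mathcal D_k^-\triangleq\{\xi:\ F(w_k+p_k,\xi)>F(w_k,\xi)-\nu\|\nabla F(w_k,\xi)\|^2+\delta_k\tilde t_k\}.$$
5. If there is an alarm or $\|g_k\|<\theta(1-N_k/N)$, set $G_{k+1}=G_k+1$ (an *increase*). Otherwise set $G_{k+1}=G_k$. The next iteration is fresh unless $N_k<N$, there is no increase, and $\rho_k<\eta$.
6. If $\rho_k\ge\eta$ and there is no alarm, *accept* the step: $w_{k+1}=w_k+p_k$. Otherwise set $w_{k+1}=w_k$.
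7. If $\rho_k<\eta_1$, set $\delta_{k+1}=\tau_1\delta_k$. If $\rho_k>\eta_2$ and $\|p_k\|\ge\tau_2\delta_k$, set $\delta_{k+1}=\tau_3\delta_k\wedge\delta_{\max}$. Otherwise keep the radius.

If $Q_k(p_k)=0$, we set $\rho_k=+\infty$ when the numerator is nonnegative and $\rho_k=-\infty$ otherwise. The choices in step 2 may depend measurably on the past and on the current batch. For finite $N$ this is the algorithm of [1] with batches drawn with replacement. For $N=\infty$ we read $N_k/N=0$.

Let $A_k$ and $V_k$ count the accepted steps and the alarms in iterations $0,\dots,k-1$. Thus $V_k\le G_k$, with equality if $\theta=0$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by these iterations. Finally, fix an arbitrary integer $k_0\ge0$ and put

$$
T_\varepsilon\triangleq\inf\{k\ge k_0:\ \|\nabla f(w_k)\|\le\varepsilon\}.
$$

## 3 Convergence analysis

The following two assumptions are in force unless stated otherwise.

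**Assumption 1.** The loss is measurable in $\xi$. Each $F(\cdot,\xi)$ is nonnegative and has an $L$-Lipschitz gradient, and $f(w_0)\le\Delta<\infty$.

**Assumption 2.** $b_{j+1}/b_j\to\beta\in(1,\infty]$.

For a finite sum, Assumption 1 follows from the assumption of [1] after subtracting the infimum of each loss, which does not affect the algorithm. Assumption 2 gives $b_{j+1}\ge(1+r)b_j$ for some $r>0$. If $\beta=\infty$, we read (3) as $\varepsilon_*=0$.

The letters $C$ and $c$ denote positive constants depending only on $n,L,\Delta,k_0$ and the parameters of the algorithm, including $\{b_j\}$. They never depend on $N$. A constant $C_M$ may also depend on $M$.

Assumption 1 implies $\|\nabla F\|^2\le2LF$ and justifies differentiation under the integral in (1). Since $\|w_k-w_0\|\le k\delta_{\max}$, it also gives

$$
\|\nabla f(w_k)\|\le C(k+1),\qquad f(w_k)\le C(k+1)^2. \tag{4}
$$

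We begin with the radius.

**Lemma 1.** *The following hold, with constants independent of $\Delta$.*

*(a) If $\delta_k\le\|g_k\|/(8L)$, then $\rho_k>\eta_2$ and $\delta_{k+1}=\tau_3\delta_k\wedge\delta_{\max}$.*

*(b) $\delta_k\ge\delta_0\wedge(\tau_1t_k/L)$.*

*(c) For $j\le k$, we have $k-j\le C(A_k-A_j+V_k-V_j+\Lambda_k)$. In particular, $k\le C(1+A_k+V_k)$, and a batch drawn at iteration $j$ is used at most $C\Lambda_j$ times.*

**Proof.** Comparison with the Cauchy point gives

$$
-Q_k(p_k)\ge\tfrac12\|g_k\|\,\big(\delta_k\wedge(\|g_k\|/L)\big). \tag{5}
$$

By smoothness, the numerator of $\rho_k$ is at least $-Q_k(p_k)-L\delta_k^2+t_k\delta_k$. In case (a), $-Q_k(p_k)\ge4L\delta_k^2$, so $\rho_k>3/4$. Also $\|p_k\|=\delta_k$, since an interior solution would satisfy $B_kp_k=-g_k$.

If $\delta_k\le t_k/L$, then $\rho_k\ge1$ and the radius does not decrease. This proves (b) by induction.

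An iteration with neither an acceptance nor an alarm multiplies the radius by $\tau_1$. Any other iteration multiplies it by at most $\tau_3$. Taking logarithms and using (b) gives the inequality in (c). Its first consequence is the case $j=0$. The second holds because a batch is kept only after an iteration with neither an acceptance nor an alarm. ∎

Put $q_k=\mu(\mathcal D_k^-)$ if $N_k<N$ and $q_k=0$ otherwise, and let $H_k=\sum_{j<k}q_j$. The number of alarms stays close to $H_k$.

**Lemma 2.** *For $0<\gamma\le1/2$ and $M>0$, the event*

$$
\mathcal E_{\gamma,M}\triangleq\{|V_k-H_k|\le\gamma H_k+M\text{ for all }k\}
$$

*has probability at least $1-2e^{-\gamma M}$.*

**Proof.** Given everything that precedes step 4, an alarm has probability $q_k$. Since $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma(1-\gamma)$, the processes

$$
\exp\big(\gamma V_k-\gamma(1+\gamma)H_k\big),\qquad \exp\big(\gamma(1-\gamma)H_k-\gamma V_k\big)
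$$

are nonnegative supermartingales starting at $1$. By the maximal inequality, each ever exceeds $e^{\gamma M}$ with probability at most $e^{-\gamma M}$. ∎

Next we follow a single data point along the whole run, whether or not it is ever drawn. Define

$$
u_k(\xi)=\|\nabla F(w_k,\xi)\|,\qquad v_k(\xi)=\#\{j<k:\xi\in\mathcal D_j^-\}.
$$

As long as $N_k<N$, we have $\int v_k\,d\mu=H_k$. This identity replaces the lower bound $1/N$ on the probability of a data point.

Choose $R\ge1$ such that $\nu u^2>\delta_{\max}(u+\ell/2+C_2)$ for all $u>R$. Smoothness gives

$$
|u_{k+1}-u_k|\le\ell,\qquad u_k(\xi)>R\ \Longrightarrow\ \xi\in\mathcal D_k^-. \tag{6}
$$

Thus a large gradient takes many iterations to build up and to disappear, and its data point would fail the check throughout. We write $u_k=y_k+z_k$, where

$$
z_k=u_k\wedge(R+\ell+u_0).
$$

Since $\int u_0^2\,d\mu\le2L\Delta$, we have $\int z_k^2\,d\mu\le C$.

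**Lemma 3.** *If $m\ge1$ and $N_m<N$, then*

$$
\sum_{1\le k\le m/2}\frac1k\int y_k\,d\mu\le(\ell\ln2)\,H_m, \tag{7}
$$

$$
\sum_{k<m}\int z_k\,d\mu\le C\sqrt m\,(1+H_m)(V_m+\Lambda_m). \tag{8}
$$

**Proof.** Fix $\xi$ and put $\tilde y_k=y_k\wedge\ell(m-k)$ for $0\le k\le m$. This sequence vanishes at both ends and changes by at most $\ell$ per step. It equals $y_k$ for $k\le m/2$, because $y_k\le\ell k$.

Let $s$ and $s+d$, with $d\ge2$, be consecutive zeros of $\tilde y$. Then $\tilde y_{s+i}\le\ell\min\{i,d-i\}$, so

$$
\sum_{i=1}^{d-1}\frac{\tilde y_{s+i}}{s+i}\le\ell\int_0^d\min\Big\{1,\frac dx-1\Big\}\,dx=\ell d\ln2 .
$$

We have $u_k>R+\ell$ for $s<k<s+d$, and hence also $u_s>R$. By (6), $\xi\in\mathcal D_k^-$ at all $d$ indices $s,\dots,s+d-1$. Summing over such intervals gives $\sum_{1\le k\le m/2}y_k/k\le(\ell\ln2)v_m$. Integration proves (7).

For (8), induction on (6) gives $u_k\le R+\ell+u_0+\ell v_k$. Let $\mathcal S$ be the set of accepted iterations before $m$, and let $k\in\mathcal S$. If $\xi\in\mathcal D_k^-$, the loss of $\xi$ rises by at most $C(1+u_0+v_m)$. Otherwise it falls by at least $\nu u_k^2-\delta_{\max}\tilde t_k$. Since the loss is nonnegative and $u_0^2\le2LF(w_0,\xi)$,

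$$
\Big(\sum_{k\in\mathcal S:\ \xi\notin\mathcal D_k^-}u_k^2\Big)^{1/2}\le C\big(1+\sqrt{F(w_0,\xi)}+v_m\big).
$$

The right-hand side has integral at most $C(1+H_m)$. Moreover, $\int_{\mathcal D_k^-}z_k\,d\mu\le C\sqrt{q_k}$. The Cauchy–Schwarz inequality therefore yields

$$
\sum_{k\in\mathcal S}\int z_k\,d\mu\le C\sqrt m\,(1+H_m)+C\sqrt{mH_m}\le C\sqrt m\,(1+H_m).
$$

Cut $0,\dots,m-1$ into blocks after each accepted iteration. On each block $w_k$, and hence $z_k$, is constant. By Lemma 1(c), each block has length at most $C(V_m+\Lambda_m)$. Every block except possibly the last ends in $\mathcal S$, and on the last block $\int z_k\,d\mu\le C$. This proves (8). ∎

It follows that a gradient which stays large produces alarms at a definite rate.

**Lemma 4.** *Let $\varepsilon,M>0$, $0<\gamma\le1/2$ and $0<\lambda<(1-\gamma)\varepsilon/(\ell\ln2)$. There is a deterministic $k_1$, depending only on these numbers and on the quantities on which $C$ depends, such that on $\mathcal E_{\gamma,M}$,*

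$$
V_k\ge\lambda\ln k\qquad\text{whenever }k_1\le k\le T_\varepsilon\text{ and }N_k<N .
$$

**Proof.** Suppose that $V_k<\lambda\ln k$. Then $H_k\le(\lambda\ln k+M)/(1-\gamma)$. For $2^i\le k/2$, inequality (8) and the bound $\int z_j\,d\mu\le C$ give

$$
\sum_{2^i\le j<2^{i+1}}\frac1j\int z_j\,d\mu=O\big(\min\{1,\ 2^{-i/2}\ln^2k\}\big).
$$

The sum of these bounds over $i$ is $O(\ln\ln k)$. Since $k\le T_\varepsilon$ and $\|\nabla f(w_j)\|\le\int u_j\,d\mu$, we obtain from (7)

$$
\varepsilon\ln k-O(1)\le\sum_{1\le j\le k/2}\frac{\|\nabla f(w_j)\|}{j}\le\frac{\lambda\ell\ln2}{1-\gamma}\ln k+O(\ln\ln k).
$$

This is impossible for large $k$. ∎

**Theorem 1.** *Let $N=\infty$ and suppose only Assumption 1. Then (2) holds. It remains true if the batches and their sizes are chosen arbitrarily, before the additional point is drawn.*

**Proof.** Lemmas 1–4 use neither Assumption 2 nor the distribution of the batches. If $\liminf\|\nabla f(w_k)\|>\varepsilon$, then $T_\varepsilon=\infty$ for some $k_0$. For each $\gamma$, a.s. the event $\mathcal E_{\gamma,M}$ occurs for some integer $M$. Applying Lemma 4 with all rational $\gamma$ and $\lambda$ gives $\liminf V_k/\ln k\ge\varepsilon/(\ell\ln2)$. Letting $\varepsilon$ range over the positive rationals proves (2). ∎

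We now turn alarms into accurate batches. Two cases are treated together.

- **Case I.** Here $\theta=0$, a tolerance $\varepsilon>\varepsilon_*$ is fixed, and $T=T'=T_\varepsilon$. Constants may also depend on $\varepsilon$.
- **Case II.** Here $\theta>0$, $T=\inf\{k:N_k>N/2\}$, and $T'=\max\{T,N^{1/8}\}$. Both are infinite if $N=\infty$.

An assertion involving an integer $K$ holds *with high probability* if its probability tends to $1$ as $K\to\infty$. The convergence must be uniform over all problems satisfying Assumption 1 with $2b_K\le N\le\infty$, and over all choices in step 2. For such problems $N_k\le N/2$ when $k\le K$.

**Lemma 5.** *In both cases, for every $s>0$, with high probability*

$$
S_K\triangleq\sum_{k<K\wedge T}\frac1{N_k}\le s\ln K .
$$

**Proof.** *Case I.* Since $\varepsilon>\varepsilon_*$, we can choose $\gamma,\lambda$ as in Lemma 4 and $1<\beta'<\beta$ with $\lambda\ln\beta'>1$. As $b_j\ge c(\beta')^j$, on $\mathcal E_{\gamma,M}$ we have $N_k\ge ck^{\lambda\ln\beta'}$ for $k_1\le k<K\wedge T$. Hence $S_K\le C_M$ on this event. Since $M$ is arbitrary, the claim follows.

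*Case II.* Here $T>K$, so for $k<K$ the inequality $\|g_k\|<\theta/2$ forces an increase. Call iteration $k$ *quiet* if $\int z_k\,d\mu\le\theta/8$. We claim that, given $\mathcal F_k$, a fresh quiet iteration $k<K$ with $N_k=b$ is an increase with probability at least

$$
\frac{\ln(2b)}{4b}. \tag{9}
$$

Let $\pi=\mu(u_k>R)$. If $\pi$ is at least (9), the claim follows from (6). Otherwise $\pi<1/2$, and the batch avoids $\{u_k>R\}$ with probability

$$
(1-\pi)^b\ge e^{-2\pi b}\ge(2b)^{-1/2}.
$$

Conditionally on this, the mean of $\|g_k\|$ is at most $(\theta/8)/(1-\pi)\le\theta/4$. So $\|g_k\|<\theta/2$ with conditional probability at least $1/2$. Since $\sqrt{2b}\ge\ln(2b)$, the claim follows.

Let $X_i$ count the fresh quiet iterations $k<K$ with $G_k=i$. There is at most one increase from size $b_i$, so

$$
\mathbb E X_i\le\frac{4b_i}{\ln(2b_i)}.
$$

A batch is kept only if $\|g_k\|\ge\theta/2$ and $\rho_k<\eta$. By Lemma 1(a), this requires $\delta_k>\theta/(16L)$, and the radius then shrinks by the factor $\tau_1$. Each batch is therefore used at most $C$ times. Quietness does not change while a batch is kept, so at most $CX_i$ quiet iterations $k<K$ have $G_k=i$.

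Let $m_i$ be the number of iterations $k<K$ with $G_k\le i$. These form an initial segment, and $V_{m_i}\le i+1$. On $\mathcal E_{1/2,M}$ we have $H_{m_i}\le2(i+1+M)$. Counting the iterations that are not quiet by (8) gives

$$
m_i\le C\sum_{j\le i}X_j+C_M(i+1)^2m_i^{2/3}.
$$

Hence $m_i\le C\sum_{j\le i}X_j+C_M(i+1)^6$. Using $\sum_{i\ge j}1/b_i\le C/b_j$, we obtain

$$
S_K\le1+\sum_{i:\,b_i\le K}\frac{m_i}{b_i}\le C_M+C\sum_{j:\,b_j\le K}\frac{X_j}{b_j}.
$$

Since $\ln(2b_j)\ge c(j+1)$, the last sum has expectation $O(\ln\ln K)$. Markov's inequality and Lemma 2 complete the proof. ∎

To measure the accuracy of a batch, put

$$
e_k\triangleq\sup_{\|p\|\le\delta_{\max}}\|\nabla f_{\mathcal N_k}(w_k+p)-\nabla f(w_k+p)\|.
$$

This quantity is unchanged while a batch is kept, and it is zero when $N_k=N$. At a fresh iteration,

$$
\mathbb E(e_k^2\mid\mathcal F_k)\le C\,\frac{1+f(w_k)}{b_{G_k}}. \tag{10}
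$$

Indeed, the error at $p=0$ has second moment at most $2Lf(w_k)/N_k$. For the remainder we use the following consequence of [14, Theorem 2.14.1]. Suppose that real functions $\varphi_p(\xi)$, indexed by $p\in\mathbb R^n$ with $\|p\|\le\delta_{\max}$, are bounded by $\ell$ and $L$-Lipschitz in $p$. Then the supremum over $p$ of the error of their mean over $b$ independent points has second moment $O(n\ell^2/b)$. We apply this to each coordinate of $\nabla F(w_k+p,\xi)-\nabla F(w_k,\xi)$.

By (5) and the definition of $e_k$, every accepted step satisfies

$$
f(w_{k+1})-f(w_k)\le\delta_k(t_k+e_k)-\tfrac\eta2\|g_k\|\,\big(\delta_k\wedge(\|g_k\|/L)\big). \tag{11}
$$

Given $\omega\in(0,1]$, put $\kappa=\frac\eta4\omega\min\{1,\omega/\ell\}$. Call iteration $k$ *regular* if $\|g_k\|\ge\omega$ and $e_k\le\kappa$. Let $I_k$ count the irregular iterations $j<k$, and let $W_k$ be the sum of $(f(w_{j+1})-f(w_j))_+$ over them.

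**Lemma 6.** *With $C$ independent of $\omega$,*

$$
f(w_k)\le C+W_k,\qquad A_k\le C\big(\omega^{-2}(1+W_k)+I_k\big).
$$

**Proof.** By (11), a regular accepted step $j$ changes $f$ by at most

$$
\delta_{\max}t_j-\tfrac\eta4\omega\,\big(\delta_j\wedge(\omega/L)\big).
$$

This proves the first inequality.

Put $d=\delta_0\wedge(\omega/(8L))$ and $\psi_j=(\ln(\tau_1d/\delta_j))_+$, so that $\psi_0=0$. An irregular iteration raises $\psi$ by at most $\ln(1/\tau_1)$. By Lemma 1(a), a regular iteration never raises $\psi$, and it lowers $\psi$ by $\ln\tau_3$ if $\delta_j\le\tau_1d/\tau_3$. Thus at most $CI_k$ regular iterations before $k$ have such a small radius. Every other regular accepted step lowers $f$ by at least $c\omega^2-\delta_{\max}t_j$. Summing and using $f\ge0$ proves the second inequality. ∎

The next lemma shows that the slightly superlinear growth of Lemma 5 forces exponential growth.

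**Lemma 7.** *In both cases the following hold with high probability, for all integers $k$ in the stated ranges.*

*(a) $G_k\ge ck$ for $K\le k\le T$.*

*(b) $e_k\le4/k^2$ for $2K\le k\le T'$.*

*(c) $A_k\le CK^2\max\{1,\varepsilon^{-2}\}$ for $k\le T_\varepsilon\wedge T'$. In Case II this holds simultaneously for all $\varepsilon>0$.*

**Proof.** Take $\omega=1\wedge(\varepsilon/2)$ in Case I and $\omega=\theta/2$ in Case II. Then every iteration $k_0\le k<T$ with $e_k\le\kappa$ is regular or is an increase. Define

$$
Z_k=\sum_{j<k,\ j\text{ fresh}}e_j\,\mathbf 1\{e_j>\kappa\}.
$$

For $k\le T$, Lemma 1(c) gives $I_k\le k_0+G_k+C\Lambda_kZ_k$. Each drawn batch produces at most one accepted step, so (11) gives $W_k\le C(1+G_k+Z_k)$. Lemmas 1(c) and 6 now yield, for $k\le T$,

$$
1+f(w_k)\le C(1+G_k+Z_k),\qquad k\le C\big(G_k+\Lambda_k(1+Z_k)\big). \tag{12}
$$

We first bound $Z_{K\wedge T}$. For $k<K$ and $K\ge2$,

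$$
\frac{1+G_k}{N_k}\le C\,\frac{\ln(2N_k)}{N_k}\le C\ln(2K)\Big(\frac1{N_k}+\frac1K\Big).
$$

Put $Y_k=Z_k+\ln(2K)$. Since $e\,\mathbf 1\{e>\kappa\}\le e^2/\kappa$, estimates (10) and (12) give

$$
\mathbb E(Y_{k+1}\mid\mathcal F_k)\le Y_k\exp\Big(\frac C{N_k}+\frac CK\Big),\qquad k<K\wedge T .
$$

Dividing $Y_{k\wedge T}$ by the product of the preceding exponential factors gives a nonnegative supermartingale for $k\le K$. By Markov's inequality, with probability at least $1-1/\ln(2K)$,

$$
Y_{K\wedge T}\le\ln^2(2K)\,e^{C(S_K+1)}.
$$

Lemma 5, with $s=1/(4C)$, shows that $Z_{K\wedge T}\le\sqrt K$ with high probability.

By (12), there is $c>0$ such that, for large $K$, the conditions $K\le k\le T$ and $Z_k\le\sqrt K$ imply $G_k\ge ck$. Let $\mathcal B$ be the event that some fresh iteration $k\ge K$ has $e_k>k^{-2}$ although either $G_k\ge ck$, or both $N_k>N/2$ and $k\le N^{1/8}$. By (4) and (10),

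$$
\mathbb P(\mathcal B)\le C\sum_{k\ge K}k^6(1+r)^{-ck}+CN^{-1/8}.
$$

This tends to zero uniformly, since $N\ge2b_K$.

Suppose that $Z_{K\wedge T}\le\sqrt K$ and that $\mathcal B$ does not occur. If $K\le k\le T$ and $Z_k\le\sqrt K$, then $G_k\ge ck$. If $k$ is also fresh, then $e_k\le k^{-2}\le\kappa$. In either case $Z_{k+1}=Z_k$. Induction proves (a). Together with the definition of $\mathcal B$, it also shows that $e_k\le k^{-2}$ at every fresh iteration in $[K,T']$.

By Lemma 1(c), for large $K$ every iteration $k\ge2K$ uses the batch of a fresh iteration $j\ge k/2$. This proves (b).

For (c), apply Lemma 6 with $\omega=1\wedge(\varepsilon/2)$, for which $c\omega^2\le\kappa\le\omega$. By (b), an iteration $j<T_\varepsilon\wedge T'$ is regular once $j\ge\max\{2K,k_0,C/\omega\}$. Thus $I_k\le2K+k_0+C/\omega$. By (4), the first $2K$ steps contribute at most $CK^2$ to $W_k$. By (b) and (11), the later steps contribute at most $C$. Lemma 6 gives (c). ∎

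We can now state the two convergence theorems.

**Theorem 2 (alarms alone).** *Let $\theta=0$.*

*(i) For every $\varepsilon>\varepsilon_*$ there is a constant $C_\varepsilon$ such that $\mathbb P(T_\varepsilon>C_\varepsilon\ln N)\to0$ as $N\to\infty$, uniformly over finite sums satisfying Assumption 1.*

*(ii) If $N=\infty$, then a.s. on the event that infinitely many steps are accepted,*

$$
\liminf_{k\to\infty}\|\nabla f(w_k)\|\le\frac{L\delta_{\max}}{\log_2\beta}.
$$

**Proof.** For a finite sum, $G_k\le C\ln N$ for all $k$. Lemma 7(a) therefore gives $T_\varepsilon\le\max\{K,C\ln N\}$ with high probability. Letting first $N$ and then $K$ tend to infinity proves (i).

For $N=\infty$ and $\varepsilon>\varepsilon_*$, Lemma 7(c) shows that a.s. only finitely many steps are accepted before $T_\varepsilon$. So $T_\varepsilon<\infty$ if infinitely many steps are accepted. Applying this to every $k_0$ and every rational $\varepsilon>\varepsilon_*$ proves (ii). ∎

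**Theorem 3 (alarms and the gradient test).** *Let $\theta>0$.*

*(i) For every $\zeta>0$ there are $M$ and $N_*$ with the following property. On every finite sum satisfying Assumption 1 with $N\ge N_*$, with probability at least $1-\zeta$, the batch size exceeds $N/2$ within $C\ln N$ iterations and*

$$
T_\varepsilon\le C\ln N+M\varepsilon^{-2}\qquad\text{for all }\varepsilon\in[N^{-1/20},1].
$$

*(ii) If $N=\infty$, then a.s. $N_k$ grows at least exponentially and $f(w_k)$ converges. Moreover, $\nabla f(w_k)\to0$ a.s. on the event that infinitely many steps are accepted.*

**Proof.** Choose $K$ so that the conclusions of Lemma 7 hold with probability at least $1-\zeta$. Part (a) gives $T\le C\ln N$ for large $N$. Part (c), Lemma 1(c) and $V_k\le C\ln N$ give

$$
k\le C\ln N+CK^2\varepsilon^{-2}\qquad\text{for all }k\le T_\varepsilon\wedge N^{1/8}.
$$

For $\varepsilon\ge N^{-1/20}$ and large $N$, the right-hand side is smaller than $\lfloor N^{1/8}\rfloor$. This proves (i).

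Let $N=\infty$. By Lemma 7, a.s. $G_k\ge ck$ and $e_k\le4/k^2$ for all large $k$. By (11), $f(w_k)$ converges and

$$
\sum_{k\text{ accepted}}\|g_k\|\,\big(\delta_k\wedge(\|g_k\|/L)\big)<\infty .
$$

Hence, for each $\varepsilon>0$, the accepted steps starting from points with $\|\nabla f\|>\varepsilon$ have finite total length.

If infinitely many steps are accepted, Lemma 7(c) gives $\liminf\|\nabla f(w_k)\|=0$, as in Theorem 2. Each passage of the gradient norm from above $2\varepsilon$ to at most $\varepsilon$ uses a length of at least $\varepsilon/L$ of such steps. There are only finitely many passages, so $\limsup\|\nabla f(w_k)\|\le2\varepsilon$. ∎

**Remark.** The condition on accepted steps cannot be omitted. If $F(w,\xi)=Lw^2/2$ and $Lw_0>R$, then by (6) every step is rejected until the full sample is reached. For $\beta<\infty$, this also shows that the term $\ln N$ is necessary.

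Both effects disappear if step 6 accepts whenever $\rho_k\ge\eta$, so that an alarm only enlarges the batch. Every rejected step then shrinks the radius, and Lemma 1(c) holds without its $V$ terms. All other arguments are unchanged. For this variant infinitely many steps are always accepted, and the bound in Theorem 3(i) becomes $T_\varepsilon\le M\varepsilon^{-2}$.

## 4 A worst-case example

We show that the constants in (2) and (3) are exact, even in one dimension with exact subsampled Hessians. In the example, a small logistic loss draws the iterates to the right. At position $w$, only a fraction $a/w$ of the data can oppose this motion, but their slopes are typically of order $w$. These points determine the true gradient, yet they rarely appear in either sample.

**Theorem 4.** *Let $\theta=0$, $\beta<\infty$, $0<\varepsilon<\varepsilon_*$ and $\zeta\in(0,1)$. Let $B_k$ be either zero or the Hessian of $f_{\mathcal N_k}$ at $w_k$. There are $\Delta$, $w_0$ and $c>0$ for which the following problems exist. All have twice continuously differentiable losses on $\mathbb R$ and satisfy Assumption 1.*

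*(i) An infinite population on which, with probability at least $1-\zeta$, infinitely many steps are accepted, $f'(w_k)>\varepsilon$ for every $k$, and $f(w_k)\to\infty$.*

*(ii) For every large $N$, a sum of $N$ terms on which $\mathbb P(T_\varepsilon>cN)\ge1-\zeta$.*

*Moreover, the constant $L\delta_{\max}$ in (2) cannot be decreased.*

**Proof.** *The losses.* Write $\delta=\delta_{\max}$. The tent function $L\min\{x,1-x\}$ has integral $L\ln2$ against $dx/x$ on $[0,1]$. Smoothing it, we obtain a nonnegative $\chi\in C^1(\mathbb R)$, vanishing outside $[0,1]$, with $\max|\chi'|<L$ and with

$$
J\triangleq\int_0^1\frac{\chi(x)}x\,dx
$$

as close to $L\ln2$ as we wish. Since $\varepsilon<L\delta\ln2/\ln\beta$, we can choose $\chi$, $a>0$, $\beta'>\beta$ and $\gamma\in(0,\frac12)$ so that

$$
aJ>\varepsilon,\qquad\lambda\triangleq\frac{(1+\gamma)\,a\ln\beta'}{(1-\gamma)\,\delta}<1 .
$$

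Let $\mu(\xi>x)=1\wedge(a/x)$ for $x>0$, and define

$$
F(w,\xi)=\phi(w)+\int_0^w\xi\,\chi(x/\xi)\,dx,\qquad\phi(w)=c_0\ln\big(1+e^{-w/(8\delta)}\big).
$$

The second derivative is $\phi''(w)+\chi'(w/\xi)$, which is bounded by $L$ in absolute value when $c_0>0$ is small. The loss is nonnegative, and $F(w,\xi)\le\phi(0)+Lw^2/2$ for $w\ge0$. On $[\xi,\infty)$ it equals $\phi$ plus a constant. For $w\ge a$,

$$
f'(w)=\phi'(w)+\int_w^\infty\xi\,\chi(w/\xi)\,\frac a{\xi^2}\,d\xi=\phi'(w)+aJ. \tag{13}
$$

Take a large $x_0\ge\max\{a,1\}$, start at $w_0=2x_0+\delta$, and put

$$
x_k=x_0+(1-\gamma)\delta k,\qquad\sigma=\inf\{k:w_k<x_k+\delta\}.
$$

We will show that $\sigma=\infty$ with probability at least $1-\zeta$. The constants below do not depend on $x_0$.

*Alarms are rare.* For $k<\sigma$, both $w_k$ and the trial point lie in $[x_k,\infty)$. A point $\xi\le x_k$ therefore passes the check: by Lemma 1(b), for large $x_0$ and every $k$,

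$$
\phi(x_k)+\nu\phi'(x_k)^2\le Ce^{-x_k/(8\delta)}\le\delta_k\tilde t_k .
$$

Thus $q_k\le a/x_k$. Choose $M$ with $\mathbb P(\mathcal E_{\gamma,M})\ge1-\zeta/2$. Since $G_k=V_k$ and $b_j\le C(\beta')^j$, on this event we have, for $k\le\sigma$,

$$
V_k\le M+2+\frac{(1+\gamma)a}{(1-\gamma)\delta}\ln x_k,\qquad b_{G_k}\le C_Mx_k^\lambda. \tag{14}
$$

*Most batches miss the opposing data.* Call a batch, and any iteration using it, *clean* if all its points satisfy $\xi\le w_k$. Call it *dirty* otherwise. For $k<\sigma$, a fresh batch is dirty with conditional probability at most $aN_k/x_k$. Let

$$
U=\sum_k\frac{\Lambda_k}{x_k}\,\mathbf 1\{k<\sigma,\ k\text{ is fresh and dirty},\ b_{G_k}\le C_Mx_k^\lambda\}.
$$

Then $\mathbb EU\le aC_M\sum_k\Lambda_kx_k^{\lambda-2}$. This tends to zero as $x_0\to\infty$, because $\lambda<1$. By Lemma 1(c) and (14), on $\mathcal E_{\gamma,M}$ at most $Cx_kU$ iterations before any $k\le\sigma$ are dirty.

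*Clean batches move to the right.* We have $\phi'<0$ and $0<\phi''\le|\phi'|/(8\delta)$. At a clean iteration, $g_k=\phi'(w_k)$ and $B_k\in\{0,\phi''(w_k)\}$, so $p_k=\delta_k$. Moreover,

$$
\phi(w_k)-\phi(w_k+\delta_k)\ge\tfrac{15}{16}\delta_k|\phi'(w_k)|\ge-\tfrac{15}{16}Q_k(p_k).
$$

Hence $\rho_k>\eta_2$ and $\delta_{k+1}=\tau_3\delta_k\wedge\delta$.

The nonnegative integer $\lceil\log_{\tau_3}(\delta/\delta_k)\rceil$ falls by one at each clean iteration with $\delta_k<\delta$. It rises only at dirty iterations, and by at most $C$ each time. So at most $C(1+x_kU)$ iterations before $k\le\sigma$ are dirty or have radius below $\delta$.

Every other iteration without an alarm moves the iterate by $+\delta$, and no iteration moves it left by more than $\delta$. Therefore, on $\mathcal E_{\gamma,M}$,

$$
w_k\ge w_0+\delta k-C(1+x_kU+V_k),\qquad k\le\sigma .
$$

For large $x_0$, (14) gives $C(1+V_k)\le\gamma x_k/2$, and Markov's inequality gives $CU\le\gamma/2$ with probability at least $1-\zeta/2$. On the intersection of the two events,

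$$
w_k\ge2x_0+\delta+\delta k-\gamma x_k\ge x_k+\delta
$$

for every finite $k\le\sigma$. Hence $\sigma=\infty$.

Taking $x_0$ so large that $|\phi'(x_0)|<aJ-\varepsilon$, we obtain (i) from (13). On the same event, (13) and (14) give

$$
f'(w_k)\to aJ,\qquad\limsup_{k\to\infty}\frac{V_k}{\log_2k}\le\frac{(1+\gamma)\,a\ln2}{(1-\gamma)\,\delta}.
$$

Letting $J\to L\ln2$ and $\gamma\to0$ shows that the constant in (2) is optimal.

*Finite sums.* Use the same loss and starting point with the data $\xi_i=aN/i$, $i=1,\dots,N$. Their uniform distribution still satisfies $\mu(\xi>x)\le a/x$, which is the only property of $\mu$ used to control $\sigma$. For $k\le cN$, the bound on $b_{G_k}$ in (14) is $O(N^\lambda)$, so the full sample is not reached when $N$ is large. The argument above, stopped at $\lfloor cN\rfloor$, gives $\sigma>cN$ with probability at least $1-\zeta$.

For $w\ge a$ and $s=w/(aN)$,

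$$
f'(w)=\phi'(w)+a\sum_{i=1}^N s\,\frac{\chi(is)}{is}.
$$

Since $Ns\ge1$, the sum is a Riemann sum of mesh $s$ for $J$, whose integrand is continuous. Hence there is $s_0>0$ such that $f'(w)>\varepsilon$ for $x_0\le w\le as_0N$. Take $c=as_0/(2\delta)$. For large $N$, on the event $\sigma>cN$ all iterates with $k\le cN$ lie in this interval. This proves (ii). ∎

The construction uses the batch sizes only through $b_j\le C(\beta')^j$. If they grow subexponentially, as with unit increments, it therefore works for every $\varepsilon>0$. Theorem 4 does not contradict [1], where $N$ is fixed and $k$ tends to infinity.

## 5 Conclusion

One additional sample still carries information on an infinite population. By (2), each alarm per doubling of the iteration count can conceal a gradient of norm $L\delta_{\max}$, and no more. When alarms alone control the batch size, this leads to the exact accuracy limit $L\delta_{\max}/\log_2\beta$. The gradient test removes the limit, through the logarithmic factor in (9). The price is that, for large $N$, the batch exceeds half of the data within $O(\log N)$ iterations on every problem.

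Our upper bounds hold in probability and count iterations. Their constants depend on the dimension, and we have not estimated how $M$ in Theorem 3 depends on the confidence level. It also remains open how slowly the batch sizes may grow when the gradient test is on.
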